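# Signal-dependent cumulative coherence bounds for ℓ₁₋₂-minimization beyond the ℓ₁ threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $\ell_{1-2}$-minimization for matrices $A$ with unit columns and cumulative coherence $\mu_1$. For $s\ge2$, we prove that a signal $x$ is stably recovered from noisy data if $\mu_1(2s-1-\theta_0(x))<1$. The gain $\theta_0(x)\ge 0$ is an explicit function of the $s$ largest magnitudes of $x$. It is positive unless they are all equal, and it is asymptotic to $\sqrt{2s/\pi}$ when they come from independent Gaussians. For $s\ge49$ and every signal in $\mathbb R^n$, $n\ge3s$, with exactly $s$ nonzero entries, this order cannot be lowered by four, whereas $\ell_1$-minimization needs order at least $2s-1$. A lower bound on sparse eigenvalues yields a gain for all signals at once. In particular, for $s\ge16$, the condition $\mu_1(2s-2)<1$ suffices if $\|Av\|_2^2\ge 2\|v\|_2^2/\sqrt s$ for all $2s$-sparse $v$.

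**Keywords:** $\ell_{1-2}$-minimization, cumulative coherence, sparse signal, stable recovery

## 1 Introduction

Compressed sensing seeks a sparse or nearly sparse vector $x\in\mathbb R^n$ from measurements $y$ with $\|y-Ax\|_2\le\epsilon$, where $A\in\mathbb R^{m\times n}$ and $m<n$. Finding the sparsest vector consistent with the data is NP-hard [6], so the number of nonzero entries is usually replaced by a penalty. The standard choice is the $\ell_1$ norm. A nonconvex alternative [15] is
$$\min_{z\in\mathbb R^n}\ F(z):=\|z\|_1-\|z\|_2\qquad\text{subject to}\qquad\|y-Az\|_2\le\epsilon. \tag{1}$$

For $\ell_1$-minimization, Tropp [11] proved exact recovery of $s$-sparse vectors when $\mu_1(s-1)+\mu_1(s)<1$. Li and Chen [9] proved stable recovery under conditions that include $\mu_1(s-1)+\mu_1(2s-1)<1$. For the mutual coherence $\mu=\mu_1(1)$, the sharp bound is $\mu<1/(2s-1)$ [3].

For (1), there are restricted isometry results [7, 12, 15], a null space characterization of exact recovery [2], and mutual coherence conditions stricter than $\mu<1/(2s-1)$ [8, 13]. Xie, Liang, Zhang and Xie [14, Theorem 1] proved stable recovery under
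$$\gamma(s):=(\sqrt s-1)\mu_1(s-1)+(\sqrt2+\sqrt s-1)\mu_1(2s-1)<\sqrt s-1. \tag{2}$$
(They allow equality, but their constants are then infinite.)

The closest result to ours is due to Tran and Webster [10]. They showed that the $\ell_1$ null space property implies exact recovery by (1). They also showed that its non-strict version suffices for signals whose nonzero magnitudes are not all equal. An elementary argument derives the null space property from $\mu_1(2s-1)<1$, so exact recovery at order $2s-1$ is not claimed as new here.

The order $2s-1$ is a barrier. If the columns of $A$ are the $2s$ vertices of a regular simplex, then $\mu_1(2s-1)=1$ and two $s$-sparse vectors have the same measurements. A lower order must therefore use information on the signal or further information on the matrix. We show how much each gives, for unit columns and $s\ge2$.

- Theorem 1 proves stable recovery under $\mu_1(2s-1-\theta_\beta(x))<1$. Here $\beta$ is a lower bound on sparse eigenvalues, and $\beta=0$ is always allowed. Whenever (2) holds, both error constants are smaller than those of [14].
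- Theorem 3 gives the condition $\mu_1(2s-1-\min\{1,\beta\sqrt s\})<1$, valid for all signals.
- Theorem 4 shows that, for $s\ge49$, $n\ge 3s$ and each signal with exactly $s$ nonzero entries, the order for $\beta=0$ is optimal up to an additive constant.
- Theorem 5 shows that both constants in Theorem 3 are optimal as $s\to\infty$, and that Theorem 3 covers matrices on which $\ell_1$-minimization fails.

Section 2 contains the definitions and four lemmas, Section 3 the theorems, and Section 4 the conclusion.

**Notations.** Throughout, $s\ge2$, $n\ge2s$, and the columns $A_1,\dots,A_n$ of $A$ have unit $\ell_2$ norm. The vector $x_{\max(s)}$ keeps $s$ entries of $x$ of largest magnitude and is zero elsewhere, and $x_{-\max(s)}=x-x_{\max(s)}$. We write $t_+=\max\{t,0\}$, and $\mathbf 1$ is an all-ones vector. Absolute values, minima and positive parts of vectors are taken entrywise. We say that (1) *recovers* $x$ if $x$ is its unique solution for $y=Ax$ and $\epsilon=0$.

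## 2 Preliminary

**Definition 1.** For real $p\ge0$, let
$$\mu_1(p)=\max_i\ \max\Big\{\sum_{j\ne i}\alpha_j|\langle A_i,A_j\rangle|:\ 0\le\alpha_j\le1,\ \sum_{j\neq i}\alpha_j\le p\Big\}.$$

At integers this is the cumulative coherence of [11]. The function $\mu_1$ is continuous and nondecreasing, and scaling the weights shows that $\mu_1(p)/p$ is nonincreasing. Between consecutive integers it is a maximum of affine functions, hence convex.

**Definition 2.** A number $\beta\in[0,1/4]$ is *admissible* for $A$ if
$$\|Av\|_2^2\ge\beta(1+\mu_1(1))\|v\|_2^2\quad\text{for all $2s$-sparse }v.$$

The value $0$ is admissible for every matrix. If no positive value is admissible, then no method can recover all $s$-sparse vectors.

**Definition 3.** Let $0\le\beta\le1/4$, and let $a=(a_1,\dots,a_s)$ list the $s$ largest magnitudes of $x$ in decreasing order. For $\tau>0$ put
$$k_\tau=\|(\mathbf 1-a/\tau)_+\|_1,\qquad u_\tau=(a/\tau-\mathbf 1)_+,$$
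$$w_\tau=\|\mathbf 1+u_\tau\|_2,\qquad B_\tau=\|u_\tau\|_2^2+(1-2\beta)s,\qquad g_\tau=w_\tau-\sqrt{B_\tau}.$$
With $c_s=2-(1+\sqrt2)/\sqrt s>0$, the *gain* of $x$ is
$$\theta_\beta(x)=\inf_{\tau>0}\,(c_sk_\tau+g_\tau).$$

The first lemma estimates the gain. For $x\ne0$ write $\varrho(x)=\|a\|_1/\|a\|_2\in[1,\sqrt s]$.

**Lemma 1.**

(a) $\min\{1,\beta\sqrt s\}\le\theta_\beta(x)\le2s-2$.

(b) If $x\ne0$, then $\theta_\beta(x)\ge\beta\varrho(x)$ and $\theta_\beta(x)\ge\min_{\tau\ge0}\|a-\tau\mathbf 1\|_1/(3\sqrt s\,a_1)$.

(c) If $a_s>0$, then $\theta_\beta(x)\le\varrho(x)\le\sqrt s$.

*Proof.* Since $w_\tau^2-B_\tau=2(\|u_\tau\|_1+\beta s)$, we have
$$g_\tau=\frac{2(\|u_\tau\|_1+\beta s)}{w_\tau+\sqrt{B_\tau}}\ge\frac{\|u_\tau\|_1+\beta s}{w_\tau}. \tag{3}$$

(a) The lower bound follows from (3) and $w_\tau\le\|u_\tau\|_1+\sqrt s$. For $\tau>a_1$ we have $u_\tau=0$, so $\theta_\beta(x)\le c_ss+\sqrt s=2s-\sqrt{2s}\le 2s-2$.

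(b) By (3), $g_\tau\ge\beta\|z\|_1/\|z\|_2$ for $z=\tau(\mathbf 1+u_\tau)=(\max\{a_i,\tau\})_i$. Increasing $\tau$ raises only minimal entries of $z$. The derivative of $\|z\|_1/\|z\|_2$ in a minimal entry $z_i$ has the sign of $\|z\|_2^2-z_i\|z\|_1\ge0$. Hence $g_\tau\ge\beta\varrho(x)$.

For the second bound we may assume $\tau\le a_1$, because beyond $a_1$ the term $g_\tau$ is constant and $k_\tau$ increases. Then $w_\tau\le\sqrt s\,a_1/\tau$, so
$$g_\tau\ge\frac{\|(a-\tau\mathbf 1)_+\|_1}{\sqrt s\,a_1},\qquad c_sk_\tau\ge\frac{c_s\|(\tau\mathbf 1-a)_+\|_1}{a_1}.$$
Add these and use $c_s\sqrt s\ge\sqrt2-1>1/3$.

(c) As $\tau\to0$, eventually $k_\tau=0$, and the equality in (3) gives $g_\tau\to\varrho(x)$. □

**Example.** If the nonzero entries of $x$ are $s$ independent standard Gaussians, then $\theta_0(x)/\sqrt s\to\sqrt{2/\pi}$ in probability. The upper bound follows from (c) and the law of large numbers. For the lower bound, fix $\tau_0>0$. If $\tau\ge\tau_0$, then $k_\tau\ge k_{\tau_0}$, which is of order $s$. If $\tau\le\tau_0$, then (3) gives $g_\tau\ge(\|a\|_1-s\tau_0)/(\|a\|_2+\tau_0\sqrt s)$. Let $s\to\infty$ and then $\tau_0\to0$.

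The norm $\|z\|_2$ is nondecreasing and 1-Lipschitz in each $|z_i|$. Hence $F(z)$ is nondecreasing in each $|z_i|$, and
$$|F(z)-F(z')|\le\|z-z'\|_1. \tag{4}$$
The next lemma shows how the gain controls the growth of $F$ around a sparse vector.

**Lemma 2.** Let $x$ be $s$-sparse, $0\le\beta\le1/4$, $\tau>0$ and $\xi\ge0$. If $\|v\|_\infty\le1$ and $\|v\|_2^2\le2s(1-\beta)+\xi$, then
$$\frac{F(x+\tau v)-F(x)}{\tau}\ge\|v\|_1-2s+\theta_\beta(x)-\frac{\xi}{2\sqrt{(1-2\beta)s}}.$$

*Proof.* Order the coordinates so that $b:=|x|/\tau=(a/\tau,0)$, and drop the subscript $\tau$ in Definition 3. Put
$$z=\min\{b,|v|\},\qquad \bar z=\min\{b,\mathbf 1\},\qquad Q=2s(1-\beta)+\xi\ge s+1.$$
Monotonicity gives $F(x+\tau v)\ge\tau F(b-|v|)$. Also,
$$\|b-|v|\|_1=\|b\|_1+\|v\|_1-2\|z\|_1,\qquad \|b-|v|\|_2^2\le\|b\|_2^2-2\langle b,z\rangle+Q.$$
Thus the left side of the claim is at least $\|v\|_1+\|b\|_2-\phi(z)$, where
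$$\phi(z)=2\sum_iz_i+\sqrt{\|b-z\|_2^2+Q-\|z\|_2^2}.$$

On the box $0\le z\le\bar z$ we have $Q-\|z\|_2^2\ge1$. The square root is therefore at least $\max\{b_i-z_i,1\}\ge b_i/2$ for every $i$. Since $\partial_i\phi$ equals $2$ minus $b_i$ divided by this root, $\phi$ is nondecreasing in each coordinate. Hence $\phi(z)\le\phi(\bar z)$.

We have $\|\bar z\|_1=s-k$ and $\|b-\bar z\|_2=\|u\|_2$. Summing $\bar z_i^2\ge2\bar z_i-1$ over $i\le s$ gives $\|\bar z\|_2^2\ge s-2k$. Since $B\ge(1-2\beta)s\ge s/2$,
$$\phi(\bar z)\le2s-2k+\sqrt{B+2k+\xi}\le2s-2k+\sqrt B+\frac{\sqrt2\,k}{\sqrt s}+\frac{\xi}{2\sqrt{(1-2\beta)s}}.$$
Finally, $\langle a/\tau,\mathbf 1+u\rangle=w^2-k$ and $w\ge\sqrt s$. The Cauchy–Schwarz inequality gives $\|b\|_2\ge w-k/\sqrt s$. Combining these estimates proves the claim with $c_sk+g\ge\theta_\beta(x)$ in place of $\theta_\beta(x)$. □

An admissible $\beta$ supplies the $\ell_2$ hypothesis of Lemma 2. The proof below uses the pipage rounding of Ageev and Sviridenko [1]. It is also related to the sparse representation of a polytope by Cai and Zhang [4].

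**Lemma 3.** Let $\beta$ be admissible for $A$. If $\|v\|_\infty\le1$ and $\|v\|_1\le2s$, then
$$\|v\|_2^2\le(1-\beta)\|v\|_1+\|Av\|_2^2.$$

*Proof.* By changing signs of columns we may assume $v\ge0$. It suffices to show that
$$q(z)=\frac{\|Az\|_2^2}{1+\mu_1(1)}-\|z\|_2^2+(1-\beta)\sum_iz_i$$
is nonnegative on $\{z\in[0,1]^n:\sum_iz_i\le2s\}$. Every 2-sparse vector $e$ satisfies $\|Ae\|_2^2\le(1+\mu_1(1))\|e\|_2^2$. So $q$ is concave along every 2-sparse direction.

Take a minimizer with the fewest coordinates in $(0,1)$. If there are at least two such coordinates, vary two of them while keeping their sum fixed. If there is exactly one, at most $2s-1$ coordinates equal $1$, so it can be varied over all of $[0,1]$. In either case, an endpoint of the segment is a minimizer with fewer fractional coordinates, a contradiction.

The minimizer $z$ is therefore a $2s$-sparse vector of zeros and ones. Then $\sum_iz_i=\|z\|_2^2$, and admissibility gives $q(z)\ge0$. □

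For $t\ge0$, let $h^t$ be the clipped vector with entries $\operatorname{sgn}(h_i)\min\{|h_i|,t\}$.

**Lemma 4.** Let $M\ge1$ and $t\ge0$, and suppose that $\|h^\lambda\|_1\le M\lambda$ for all $\lambda>t$. Then
$$\|Ah\|_2^2\ge\|Ah^t\|_2^2+(1-\mu_1(M-1))\big(\|h\|_2^2-\|h^t\|_2^2\big).$$

*Proof.* The path $\lambda\mapsto h^\lambda$ is continuous and piecewise linear, and it equals $h$ for large $\lambda$. Let $\lambda>t$ differ from all $|h_i|$, and put $I=\{i:|h_i|>\lambda\}$. Then
$$\frac{d}{d\lambda}\|h^\lambda\|_2^2=2\lambda|I|,\qquad \frac{d}{d\lambda}\|Ah^\lambda\|_2^2=2\sum_{i\in I}\operatorname{sgn}(h_i)\langle A_i,Ah^\lambda\rangle.$$
For $i\in I$, the weights $|h_j^\lambda|/\lambda$, $j\ne i$, lie in $[0,1]$ and have sum at most $M-1$. Each summand is therefore at least $\lambda(1-\mu_1(M-1))$. Integrate from $t$ to $\infty$. □

## 3 Main result

We begin with the stable recovery theorem. With $\beta=0$, its only hypothesis on the matrix is a bound on cumulative coherence.

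**Theorem 1.** Let $\beta$ be admissible for $A$, let $x\in\mathbb R^n$ and $\|y-Ax\|_2\le\epsilon$, and suppose that
$$\mu_1\big(2s-1-\theta_\beta(x)\big)<1. \tag{5}$$
For real $M>1$ define $\delta=1-\mu_1(M-1)$ and
$$d=\begin{cases}M-2s+\theta_\beta(x),&M\le2s,\\[2pt] \big(1-\tfrac1{2\sqrt s}\big)(M-2s)+\theta_0(x),&M>2s.\end{cases}$$
There is an $M$ with $\delta>0$ and $d>0$. For every such $M$, each feasible point $\bar x$ of (1) with $F(\bar x)\le F(x)$, and in particular each solution, satisfies
$$\|\bar x-x\|_2\le C_1\|x_{-\max(s)}\|_1+C_2\epsilon,\qquad C_1=\frac{2\sqrt M}{d},\quad C_2=\sqrt{\frac{4+2M/d}{\delta}}. \tag{6}$$

*Proof.* By continuity of $\mu_1$, any $M$ slightly larger than $2s-\theta_\beta(x)$ has $\delta>0$ and $d>0$.

Put $h=\bar x-x$, $x'=x_{\max(s)}$ and $\sigma=\|x_{-\max(s)}\|_1$. The vectors $x$ and $x'$ have the same gain. Feasibility and (4) give
$$\|Ah\|_2\le2\epsilon,\qquad F(x'+h)-F(x')\le2\sigma. \tag{7}$$
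If $h$ has at most $M$ nonzero entries, Lemma 4 with $t=0$ gives $\delta\|h\|_2^2\le4\epsilon^2$, and (6) follows.

Otherwise, the continuous nonincreasing function $\lambda\mapsto\|h^\lambda\|_1/\lambda$ takes the value $M$ at some $t>0$. Put $v=h^t/t$ and $R=\|h\|_2^2-\|h^t\|_2^2$. Then $\|v\|_\infty\le1$ and $\|v\|_2^2\le\|v\|_1=M$. Lemma 4 and the inequality $h_i^2-t^2\ge2t(|h_i|-t)$ give
$$\|Ah^t\|_2^2+\delta R\le4\epsilon^2,\qquad R\ge2t\|h-h^t\|_1. \tag{8}$$

If $M\le2s$, Lemma 3 allows us to apply Lemma 2 with $\xi=\|Av\|_2^2$; note that $(1-2\beta)s\ge1$. If $M>2s$, we apply Lemma 2 with $\beta=0$ and $\xi=M-2s$. In both cases,
$$F(x'+h^t)-F(x')\ge t\big(d-\tfrac12\|Av\|_2^2\big).$$
By (4) and (7), the left side is at most $2\sigma+\|h-h^t\|_1$. Multiplying by $t$ and using (8) and $\delta\le1$, we obtain
$$dt^2\le2\sigma t+\tfrac12\big(R+\|Ah^t\|_2^2\big)\le2\sigma t+\frac{2\epsilon^2}{\delta}.$$
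Hence $t\le2\sigma/d+\epsilon\sqrt{2/(\delta d)}$. Since $\|h\|_2^2=\|h^t\|_2^2+R\le Mt^2+4\epsilon^2/\delta$, the triangle inequality in $\mathbb R^2$ gives
$$\|h\|_2\le\frac{2\sqrt M}{d}\sigma+\epsilon\sqrt{\frac{2M}{\delta d}+\frac4\delta}.\qquad\square$$

Setting both terms on the right of (6) to zero gives the noiseless statement.

**Theorem 2.** If $x$ is $s$-sparse and (5) holds for an admissible $\beta$, then (1) recovers $x$.

**Remark.** Theorem 1 improves both constants of [14, Theorem 1]. Assume (2), and put $b=\mu_1(2s-1)$ and $\omega=1-\gamma(s)/(\sqrt s-1)>0$. Since $\mu_1(s-1)\ge\frac{s-1}{2s-1}b\ge b/3$,
$$\omega\le1-\mu_1(s-1)-b\le1-4b/3.$$
In particular $b<1$, so (5) holds for every $x$. The constants of [14] satisfy
$$C_1'=\frac{2(1-\mu_1(s-1)+(\sqrt2-1)b)}{(\sqrt s-1)\omega}\ge\frac{2}{(\sqrt s-1)(1-b)},$$
$$C_2'=\frac{2\sqrt{2s(1+\mu_1(s-1))}}{(\sqrt s-1)\omega}\ge\frac{\sqrt8}{(1-1/\sqrt s)\,\omega}.$$
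Take $M=2s(2-b)$ and write $\kappa=1-1/(2\sqrt s)$. Then $d\ge2s\kappa(1-b)$. Also $\mu_1(M-1)\le b(M-1)/(2s-1)$, so $\delta\ge(1-b)(1-4b/3)\ge(1-b)\omega$. Using $(1-3b/4)(1-4b/3)\le(1-b)^2$, we get
$$C_1\le\frac{2}{(\sqrt s-1/2)(1-b)}<C_1',\qquad C_2^2\le\frac{8(1-3b/4)}{\kappa(1-b)^2\omega}\le\frac8{\kappa\omega^2}<(C_2')^2.$$

Condition (5) depends on the signal. A positive admissible $\beta$ lowers the order for all signals simultaneously.

**Theorem 3.** Let $\beta$ be admissible for $A$, and put $\vartheta=\min\{1,\beta\sqrt s\}$. Suppose that
$$\mu_1(2s-1-\vartheta)<1, \tag{9}$$
which holds in particular if $\vartheta\mu_1(2s-2)+(1-\vartheta)\mu_1(2s-1)<1$. Then the error bound in (6) holds for all $x\in\mathbb R^n$, with constants independent of $x$, $y$ and $\epsilon$. Consequently, (1) recovers every $s$-sparse vector.

*Proof.* The linear condition implies (9) by convexity of $\mu_1$ on $[2s-2,2s-1]$. By Lemma 1(a), (9) implies (5) for every $x$.

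If $\vartheta>0$, fix $M\in(2s-\vartheta,2s]$ with $\mu_1(M-1)<1$. Then $d\ge M-2s+\vartheta>0$ for every $x$. If $\vartheta=0$, fix such an $M>2s$, so that $d\ge(M-2s)/2$. Both constants in (6) decrease as $d$ increases. □

If $s\ge16$ and $\|Av\|_2^2\ge2\|v\|_2^2/\sqrt s$ for all $2s$-sparse $v$, then $\beta=1/\sqrt s$ is admissible. In that case (9) reads $\mu_1(2s-2)<1$, which follows from $\mu<1/(2s-2)$.

We now show that these orders are essentially optimal. The next lemma deforms the regular simplex. Null vectors with two levels of magnitude were used for restricted isometry counterexamples by Davies and Gribonval [5].

**Lemma 5.** Let $s\ge4$, let $L$ be an integer, and let $1/2\le r\le1$. Suppose that $\eta:=s-Lr\in[0,s/2]$ and $n\ge s+L$. Put $N=2s-\eta$. There is a matrix $A\in\mathbb R^{(n-1)\times n}$ with unit columns such that:

(a) its kernel is spanned by $h=(\mathbf 1_s,r\mathbf 1_L,0)$;

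(b) $\mu_1(p)\le p/(N-1)$, with equality for $p\le s+L-1$;

(c) the number $\displaystyle\beta^*=\Big(1-\frac2N\Big)\frac{(L-s)_+\,r^2}{s+Lr^2}$ is admissible.

*Proof.* Note that $L\ge Lr\ge2$ and $N=s+Lr$. Put
$$\nu=\frac1{N-1},\qquad \nu'=\nu\,\frac{s/r-N+1}{L-1}.$$
Since $s/r\ge s\ge N-L$, we have $\nu'\ge-\nu$. Since $s/r=L+\eta/r\le L+s\le L+N-2$, we have $\nu'\le\nu$.

Let $G$ be the matrix of size $s+L$ with unit diagonal whose off-diagonal entries equal $\nu'$ when both indices exceed $s$, and $-\nu$ otherwise. Direct multiplication gives $G(\mathbf 1_s,r\mathbf 1_L)=0$.

On vectors of sum zero supported in one of the two blocks, $G$ has eigenvalue $1+\nu$ or $1-\nu'$. On the plane of vectors constant on each block, it has eigenvalue $0$ and trace $\nu(Lr+s/r)\ge\nu N>1$. So $G$ is positive semidefinite with a one-dimensional kernel, and its nonzero eigenvalues are at least $1-\nu$.

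Choose $A$ with Gram matrix $G\oplus I_{n-s-L}$. This gives (a) and (b). For $2s$-sparse $v$,
$$\|Av\|_2^2\ge(1-\nu)\Big(\|v\|_2^2-\frac{\langle v,h\rangle^2}{\|h\|_2^2}\Big)\ge(1-\nu)\frac{(L-s)_+\,r^2}{s+Lr^2}\|v\|_2^2.$$
Now $\mu_1(1)=\nu$ and $(1-\nu)/(1+\nu)=1-2/N$. Also $(L-s)r^2\le sr(1-r)\le s/4$, so $\beta^*\le1/4$. This proves (c). □

**Theorem 4.** Let $s\ge49$, $n\ge3s$ and $0\le\beta\le1/4$, and let $x\in\mathbb R^n$ have exactly $s$ nonzero entries. There is a matrix $A$ with unit columns such that
$$\mu_1\big(2s-5-\theta_\beta(x)\big)<1,$$
the number $(\beta-2\beta^2-1/\sqrt s)_+$ is admissible, and $x$ is not a solution of (1) for $y=Ax$, $\epsilon=0$.

Consequently, let $p(x)$ be the least integer $p$ such that (1) recovers $x$ for every matrix with $n$ unit columns and $\mu_1(p)<1$. Then
$$2s-5-\theta_0(x)<p(x)<2s-\theta_0(x). \tag{10}$$
The corresponding integer for $\ell_1$-minimization is at least $2s-1$.

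*Proof.* After permuting coordinates and changing signs, we may assume $x=(-a,0)$. Write $\theta=\theta_\beta(x)$, so that $\theta\le\sqrt s$ by Lemma 1(c).

Take $r=1-2\beta$, and choose the integer $L$ so that $\eta=s-Lr\in[\theta+3,\theta+4)$. Then $\eta<\sqrt s+4\le s/2$ and $L\le2s$, so Lemma 5 applies. Its part (b) gives the coherence bound. Since $(L-s)r=2\beta s-\eta$ and $s+Lr^2\le2s$, its part (c) gives
$$\beta^*\ge\Big(1-\frac2N\Big)r\Big(\beta-\frac\eta{2s}\Big)_+\ge r\beta-\frac{\eta}{2s}-\frac{2\beta}{N}\ge\beta-2\beta^2-\frac1{\sqrt s}.$$

For $\tau>0$ we have
$$\|x/\tau+h\|_1-\|x/\tau\|_1=2k_\tau-\eta,\qquad \|x/\tau\|_2\le w_\tau,$$
and, because $B_\tau\ge rs$,
$$\|x/\tau+h\|_2\ge\sqrt{B_\tau-r\eta}\ge\sqrt{B_\tau}-\eta/\sqrt s.$$
Therefore
$$\frac{F(x+\tau h)-F(x)}{\tau}\le2k_\tau+g_\tau-\eta\Big(1-\frac1{\sqrt s}\Big)\le\frac2{c_s}(c_sk_\tau+g_\tau)-\eta\Big(1-\frac1{\sqrt s}\Big).$$
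This is negative for some $\tau$ provided that $\eta>K_s\theta$, where
$$K_s=\Big(1-\frac{1+\sqrt2}{2\sqrt s}\Big)^{-1}\Big(1-\frac1{\sqrt s}\Big)^{-1}.$$
The quantity $(K_s-1)\sqrt s$ is a power series in $1/\sqrt s$ with positive coefficients, so it decreases in $s$. At $s=49$ it is less than $2.87$. Hence $K_s\theta<\theta+3\le\eta$, and $x$ is not a solution.

The case $\beta=0$ gives the lower bound in (10). Theorem 2 gives $p(x)\le\lceil2s-1-\theta_0(x)\rceil$, and hence the upper bound.

Finally, take $r=1$ and $L=s$ in Lemma 5. Then $\mu_1(2s-2)<1$, while $\|x+\tau h\|_1=\|x\|_1$ for $0<\tau\le a_s$. So $x$ is not the unique $\ell_1$ minimizer. □

The same matrices show that the uniform condition (9) is sharp and that it reaches beyond $\ell_1$-minimization.

**Theorem 5.**

(a) For every $s\ge4$ there is a matrix with $\mu_1(2s-1)>1$ that satisfies (9) for an admissible $\beta$, and on which $\ell_1$-minimization fails for some $s$-sparse vector.

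(b) Fix $c>1$. For all sufficiently large $s$, replacing $\vartheta$ in (9) by either $\min\{c,\beta\sqrt s\}$ or $\min\{1,c\beta\sqrt s\}$ gives a condition that does not guarantee recovery of all $s$-sparse vectors by (1).

*Proof.* We use Lemma 5 with $\beta=\beta^*$ and put $x=(-\mathbf 1_s,0)$. For these matrices, $\mu_1(2s-1-t)<1$ whenever $\eta<t\le 2s-1$.

(a) Take $L=2s-3$ and $r=(s-\eta)/L$ with $0\le\eta\le3/2$. Then $\beta^*$ is positive and continuous in $\eta$, so we can choose $0<\eta<\min\{1,\beta^*\sqrt s\}$. Now (9) holds and $\mu_1(2s-1)>1$. However, $\|x+h\|_1=s-\eta<\|x\|_1$.

(b) In the same family, fix $1<\eta<\min\{c,3/2\}$. As $s\to\infty$ we have $\beta^*\to1/6$, so the first modified condition holds for large $s$. Let $e_1$ be the first coordinate vector. The vector $x+Te_1$ is $s$-sparse, and as $T\to\infty$,
$$F(x+Te_1)\to s-1,\qquad F(x+Te_1+h)\to s-\eta<s-1.$$
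Thus $x+Te_1$ is not recovered for large $T$.

For the second condition take $L=s+1$ and $r=(s-\sqrt s)/(L-\sqrt L)$. Then $F(x+h)=F(x)$, so $x$ is not recovered. As $s\to\infty$ we have $r\to1$ and
$$\eta=\frac{\sqrt s(\sqrt{s+1}-\sqrt s)}{\sqrt{s+1}-1}\sim\frac1{2\sqrt s},\qquad \beta^*\sim\frac1{2s}.$$
Hence $\eta<\min\{1,c\beta^*\sqrt s\}$ for large $s$, and the second modified condition holds. □

## 4 Conclusion

For matrices with unit columns, $\ell_{1-2}$-minimization is stable under $\mu_1(2s-1-\theta_\beta(x))<1$. For $s\ge49$, $n\ge3s$ and each signal with exactly $s$ nonzero entries, cumulative coherence alone requires order $2s-\theta_0(x)+O(1)$. The saving over $\ell_1$-minimization can be of order $\sqrt s$. An admissible $\beta>0$ saves $\min\{1,\beta\sqrt s\}$ for all signals at once, with asymptotically optimal constants.

The guarantees apply to global minimizers and to feasible points whose objective value is at most that of the signal. They do not cover arbitrary stationary points. The counterexamples have $n-1$ rows, and we do not determine the optimal order for a prescribed smaller number of measurements.
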